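# THE CUBIC THRESHOLD FOR SOLVING MIXED QUASI-VARIATIONAL-LIKE INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We determine how much cocoercivity is needed to solve mixed quasi-variational-like inequalities without help from the geometry of the space. Suppose that $\langle Fu-Fv,\eta(u,v)\rangle\ge\psi(\|Fu-Fv\|)$, where $\psi(t)/t$ increases continuously from $0$ to $\infty$. We consider solvable problems on weakly compact convex sets, with $\eta$ additive, affine, continuous and bounded by one, and with a skew-symmetric term that is convex and lower semicontinuous in its first variable. Every accuracy in the gap function can be reached with a number of evaluations of $F$ independent of the problem if and only if $\psi(t)/t^3$ is unbounded as $t\to0$. The same condition characterizes the existence of approximate solutions of ordinary variational inequalities on all bounded convex subsets of Banach spaces. For $\psi(t)=t^q$ with $q>1$, the condition is $q<3$. For every $k$, the number of evaluations is at least $k$-fold exponential in the reciprocal of the accuracy when $q$ is close enough to $3$.

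## 1. Introduction

Convergence theorems for variational inequalities usually combine a monotonicity assumption on the operator with a geometric assumption on the space. In the auxiliary problem principle [5], the geometry enters through a strongly convex auxiliary function $K$. Zhu and Marcotte [19] showed that, once $K$ is available, cocoercivity of the operator suffices for convergence. Ansari and Yao [2] carried this approach over to mixed variational-like inequalities.

Let $D$ be a convex subset of a real Banach space $B$, and let $F:D\to B^*$, $\eta:D\times D\to B$ and $\varphi:D\times D\to\mathbb R$ be given. The *mixed quasi-variational-like inequality problem* of Ding and Yao [7] asks for $u^*\in D$ such that

$$\langle Fu^*,\eta(v,u^*)\rangle+\varphi(v,u^*)-\varphi(u^*,u^*)\ge0,\quad\forall v\in D.\tag{1.1}$$

In their notation, $Fu=N(Tu,Au)-w^*$. The ordinary variational inequality corresponds to $\eta(u,v)=u-v$ and $\varphi=0$.

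Ceng, Ansari and Yao [4] proposed an algorithm for (1.1) in reflexive Banach spaces, with $F$ $\eta$-cocoercive and $\varphi$ skew-symmetric. They require $K$ to be $\eta$-strongly convex, $\eta$ to be Lipschitz continuous, and $K'$ to be sequentially continuous from the weak to the strong topology. The first two assumptions bound $\|u-v\|$ by a multiple of $\|K'u-K'v\|$. The third then forces bounded subsets of $D$ to be relatively compact. Their theorem therefore leaves open what cocoercivity achieves by itself in a general Banach space.

The known quantitative results that we compare with also use geometry. Near-optimal bounds for cocoercive operators are available in Hilbert spaces [6]. The bound for the mirror-prox method [16] depends on the range of a strongly convex function on $D$. The bounds in [15] for $\ell_1$ balls use a Euclidean Lipschitz constant and depend on the dimension. Hough [12] proves convergence of the Frank–Wolfe iteration for monotone $C^1$ operators in finite dimensions, with rates on strongly convex sets. By contrast, for a Lipschitz gradient of a convex function, $O(1/\varepsilon)$ evaluations suffice on a bounded convex set in any norm [13].

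In this paper we allow a general modulus $\psi$ of cocoercivity and find exactly when geometry can be dispensed with. The answer is the condition

$$\limsup_{t\to0^+}\frac{\psi(t)}{t^3}=\infty.\tag{1.2}$$

For the moduli and problems specified in Definitions 2.1 and 2.2, we prove the following.

(i) If (1.2) holds, a point with gap at most $\varepsilon$ can be found with a number of evaluations of $F$ depending only on $\psi$ and $\varepsilon$. No auxiliary function is needed (Theorem 3.2).

(ii) If (1.2) fails, no such bound exists for small $\varepsilon$, even for randomized methods and ordinary variational inequalities on finite-dimensional simplices (Theorem 4.4).

(iii) Condition (1.2) is also necessary and sufficient for all ordinary variational inequalities with modulus $\psi$ on bounded convex sets to have approximate solutions (Theorems 3.3 and 4.4).

(iv) For $\psi(t)=t^q$ with $1<q<3$, the number of evaluations is at most a tower of exponentials of height polynomial in $1/\varepsilon$. It is at least a $k$-fold exponential when $q\ge3-10^{-k-1}$ (Theorems 3.2 and 5.7).

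Only evaluations of $F$ are counted, as in [17], and our algorithm is not intended for numerical use. By (iv), no method can be efficient throughout the range in which solution is possible. The two bounds in (iv) do not match.

Several ideas come from earlier work. Using Ramsey's theorem to make a quantity depend only on the order of its indices is familiar from spreading models [3] and private learning [1]. Hard instances that reveal one direction per query go back to [17]. The proof of the lower bound in (iv) is modelled on the Erdős–Hajnal stepping-up argument [10] and on the reduction from leaves to levels of a tree in [14]. We also use Gossez's skew operator [9] and the monotone operator associated with a saddle function [18]. To our knowledge, the threshold (1.2) and the iterated exponential lower bounds are new.

## 2. Preliminaries

We write $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

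*Definition 2.1.* A *modulus* is a continuous function $\psi:[0,\infty)\to[0,\infty)$ such that $t\mapsto\psi(t)/t$ is an increasing bijection of $(0,\infty)$. We denote the inverse of this bijection by $\omega$, and put $\omega(0)=0$ and $\Omega=\omega(1)$. A mapping $F:D\to B^*$ is *$(\eta,\psi)$-cocoercive* if

$$\langle Fu-Fv,\eta(u,v)\rangle\ge\psi(\|Fu-Fv\|),\quad\forall u,v\in D.\tag{2.1}$$

When $\eta(u,v)=u-v$, we say that $F$ is *$\psi$-cocoercive*.

The $\eta$-cocoercivity of [2, 4] is the case $\psi(t)=\nu t^2$. Inequality (2.1) implies

$$\|Fu-Fv\|\le\omega(\|\eta(u,v)\|).\tag{2.2}$$

*Definition 2.2.* The class $\mathcal P(\psi)$ consists of the problems (1.1), in all real Banach spaces, with the following properties:

(a) $D$ is nonempty, convex and weakly compact;

(b) $\eta$ is affine and continuous in its first variable, $\eta(u,v)=\eta(u,z)+\eta(z,v)$, and $\|\eta(u,v)\|\le1$ for all $u,v,z\in D$;

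(c) each $\varphi(\cdot,v)$ is convex and lower semicontinuous, and $\varphi$ is *skew-symmetric*:
$$\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0;$$

(d) $F$ is $(\eta,\psi)$-cocoercive and (1.1) has a solution.

A bound $\|\eta\|\le R$ reduces to (b) on replacing $\eta,\varphi,\psi$ by $\eta/R,\varphi/R,\psi/R$. This does not affect (1.2). Define

$$E(u,g)=\sup_{w\in D}\{\langle g,\eta(u,w)\rangle+\varphi(u,w)-\varphi(w,w)\},\qquad \operatorname{gap}(u)=E(u,Fu).$$

The function $E$ is nonnegative, convex and lower semicontinuous in $u$, and satisfies $E(u,g)\le E(u,g')+\|g-g'\|$. For an ordinary variational inequality, $\operatorname{gap}(u)=\sup_w\langle Fu,u-w\rangle$. The gap gives an a posteriori error estimate.

**PROPOSITION 2.3.** *If $u^*$ solves a problem in $\mathcal P(\psi)$, then $\operatorname{gap}(u^*)=0$, and every $u\in D$ satisfies*

$$\psi(\|Fu-Fu^*\|)\le\langle Fu,\eta(u,u^*)\rangle+\varphi(u,u^*)-\varphi(u^*,u^*)\le\operatorname{gap}(u).\tag{2.3}$$

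*Proof.* By (1.1) and skew-symmetry,
$$\langle Fu^*,\eta(u^*,w)\rangle\le\varphi(w,u^*)-\varphi(u^*,u^*)\le\varphi(w,w)-\varphi(u^*,w).$$
This proves the first assertion. For the second, add (1.1) with $v=u$ to (2.1) with $v=u^*$. □

*Definition 2.4.* A *method* knows $B,D,\eta,\varphi$ and $\psi$. It evaluates $F$ at adaptively chosen points of $D$ and returns a point of $D$. All other operations are free. We let $\mathcal N_\psi(\varepsilon)\in\mathbb N\cup\{0,\infty\}$ be the least number of evaluations with which a deterministic method can guarantee gap at most $\varepsilon$ throughout $\mathcal P(\psi)$. For $\psi(t)=t^q$ we write $\mathcal N_q(\varepsilon)$.

We need three standard facts.

**LEMMA 2.5** (Hartman–Stampacchia [11]). *The ordinary variational inequality of a continuous mapping on a nonempty finite-dimensional compact convex set has a solution.*

**LEMMA 2.6** (Ramsey; Erdős–Rado [8]). *Let $r,s,c$ be positive integers and $n\ge\exp_{2r}(r+s+c)$. Every colouring of the $r$-element subsets of $\{1,\dots,n\}$ with $c$ colours is constant on the $r$-element subsets of some $s$-element set.*

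**LEMMA 2.7.** *Assume (a) and (c). Every nonempty closed convex set $C\subset D$ contains a point $x$ such that $\varphi(x,w)\le\varphi(w,w)$ for all $w\in C$.*

*Proof.* For each $w$, the required inequality defines a weakly compact subset of $C$. It therefore suffices to treat finitely many points $w_i$. The numbers $a_{ij}=\varphi(w_i,w_j)-\varphi(w_j,w_j)$ satisfy $a_{ij}+a_{ji}\le0$. Hence $\sum\mu_i\mu_ja_{ij}\le0$ for every probability vector $\mu$. The minimax theorem gives a probability vector $\lambda$ with $\sum_i\lambda_ia_{ij}\le0$ for all $j$. Take $x=\sum\lambda_iw_i$. □

The next two lemmas are the basis of the algorithm. The exponent $3$ arises as the order of the error in the trapezoidal rule. For a continuous function $f$, put

$$\mathcal T_f(a,b)=2\int_a^bf-(b-a)\bigl(f(a)+f(b)\bigr).$$

**LEMMA 2.8.** *Assume (1.2), and let $0<\varepsilon<1$. There is $\lambda\in(0,\varepsilon)$ with the following property. If a continuous $f:[0,1]\to[-\Omega,\Omega]$ satisfies, for all $a<b$,*

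$$|f(b)-f(a)|\le\omega(b-a)+\lambda,\qquad \mathcal T_f(a,b)\ge\psi\bigl((|f(b)-f(a)|-\lambda)_+\bigr)-\lambda,\tag{2.4}$$

*then $\max f-\min f\le4\varepsilon$. For $\psi(t)=t^q$, $1<q<3$, one can take $1/\lambda$ bounded by a polynomial in $1/\varepsilon$ depending on $q$.*

*Proof.* Put $\alpha=\min\{1/4,\psi(\varepsilon)/\varepsilon\}$, so that $\omega(\alpha)\le\varepsilon$. By (1.2), choose $\tau\in(0,\varepsilon/2]$ with
$$\psi(\tau)\ge\frac{2^{12}\Omega\tau^3}{\alpha\varepsilon^3}.$$
Set $\beta=\min\{\tau,\psi(\tau)\}/5$ and $\lambda=\min\{\beta/4,\psi(\beta/4)\}$. For power moduli, all these numbers can be taken polynomially small in $\varepsilon$.

Let $g$ be the least concave majorant of $f$. We claim that $g-f\le\beta$. Suppose that $g(x)-f(x)>\beta$. Then $x$ lies in an interval $[a,b]$ on which $g$ is affine and at whose ends $g=f$. By (2.4),
$$2\int_a^b(g-f)=-\mathcal T_f(a,b)\le\lambda.$$
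Move from $x$ in a direction in which $g$ does not decrease, through the distance $r=4\psi(\beta/4)/\beta$. Since $\omega(r)=\beta/4$, we have $g-f>\beta/2$ along the way. In particular we do not reach an end of $[a,b]$. Thus $2\int_a^b(g-f)\ge\beta r>\lambda$, a contradiction.

The slopes of $g$ on $[\alpha,1-\alpha]$ lie in $[-2\Omega/\alpha,2\Omega/\alpha]$. Suppose that $g$ oscillates by more than $\varepsilon$ on this interval. Then the interval contains $k=\lfloor\varepsilon/(2\tau)\rfloor\ge\varepsilon/(4\tau)$ nonoverlapping intervals $[a,b]$ with $|g(b)-g(a)|=2\tau$. Fewer than half of them are longer than $2/k$. On fewer than half, the slope drops by more than $8\Omega/(\alpha k)$. On any of the remaining intervals,

$$\mathcal T_g(a,b)\le\Bigl(\frac2k\Bigr)^2\frac{8\Omega}{\alpha k}\le\frac{2^{11}\Omega\tau^3}{\alpha\varepsilon^3}\le\frac{\psi(\tau)}2.$$

On the other hand, $|f(b)-f(a)|-\lambda\ge\tau$ and $\mathcal T_f(a,b)\le\mathcal T_g(a,b)+2\beta$. Now (2.4) gives $\psi(\tau)\le\psi(\tau)/2+2\beta+\lambda<\psi(\tau)$, which is impossible. Hence the oscillation of $f$ on $[0,1]$ is at most $\varepsilon+\beta+2(\omega(\alpha)+\lambda)\le4\varepsilon$. □

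For points $x_i\in D$ and a finite set $I$ of indices, write $x_I=|I|^{-1}\sum_{i\in I}x_i$.

**LEMMA 2.9.** *Assume (1.2), and let $0<\kappa<1$. There are integers $m,n$, depending only on $\psi$ and $\kappa$, with the following property. Let $D$ be convex, let $\eta$ satisfy (b), and let $G$ be $(\eta,\psi)$-cocoercive with $Gx_0=0$ for some $x_0\in D$. For any $x_1,\dots,x_n\in D$, there are an $m$-element set $I\subset\{1,\dots,n\}$ and indices $\max I<j<j'\le n$ such that*

$$|\langle Gx_I,\eta(x_I,x_l)\rangle|\le\kappa,\quad l=j,j'.\tag{2.5}$$

*For $\psi(t)=t^q$, $1<q<3$, one can take $n\le\exp_h(1)$ with $h$ polynomial in $1/\kappa$.*

*Proof.* Take $\lambda$ from Lemma 2.8 with $\varepsilon=\kappa/5$. Choose $m$ so large that $\lambda_0=1/m+\omega(1/m)$ satisfies $10(1+\Omega)\lambda_0\le\lambda$. By (2.2),
$$c(I,t)=\langle Gx_I,\eta(x_t,x_0)\rangle\in[-\Omega,\Omega].$$
Colour each set $J=\{t_0<\dots<t_m\}$ by the vector $(\lfloor m\,c(J\setminus\{t_r\},t_r)\rfloor)_{r=0}^m$. There are at most $(2\Omega m+2)^{m+1}$ colours. Choose $n$ by Lemma 2.6 so that there is a monochromatic set $X$ of size $4m+2$. This also gives the stated bound on $n$.

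Fix an $(m+1)$-element set $J\subset X$ and define $f(r/m)=c(J\setminus\{t_r\},t_r)$. Extend $f$ to $[0,1]$ by linear interpolation. Let $X'$ consist of the $2m+1$ elements in even positions of $X$. For every $m$-element set $I\subset X'$ and every $t\in X'$,

$$\bigl|c(I,t)-f(|I\cap[1,t]|/m)\bigr|\le\lambda_0.\tag{2.6}$$

For $t\notin I$, this follows from the colouring. For $t\in I$, replace the element $t$ of $I$ by its predecessor in $X$. This changes $Gx_I$ by at most $\omega(1/m)$, and the colouring then applies.

Let $0\le r<s\le m$. Choose successive blocks $A_1<A_2<\{t\}<A_3<A_4$ in $X'$ with
$$|A_1|=r,\qquad|A_2|=|A_3|=s-r,\qquad|A_4|=m-s.$$
Put $I=A_1\cup A_2\cup A_4$ and $I'=A_1\cup A_3\cup A_4$. By (2.6) at $t$ and by (2.2),

$$|f(s/m)-f(r/m)|-2\lambda_0\le\|Gx_I-Gx_{I'}\|\le\omega((s-r)/m).$$

By (2.1), property (b), and (2.6) on $A_2\cup A_3$,

$$\begin{aligned}\psi(\|Gx_I-Gx_{I'}\|)&\le\frac1m\sum_{i\in A_2}\bigl(c(I,i)-c(I',i)\bigr)-\frac1m\sum_{i\in A_3}\bigl(c(I,i)-c(I',i)\bigr)\\&\le\frac2m\sum_{l=r+1}^sf\Bigl(\frac lm\Bigr)-\frac{s-r}m\Bigl(f\Bigl(\frac rm\Bigr)+f\Bigl(\frac sm\Bigr)\Bigr)+4\lambda_0\\&\le\mathcal T_f(r/m,s/m)+2\Omega/m+4\lambda_0.\end{aligned}$$

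In particular, $f$ varies by at most $3\lambda_0$ on each grid cell. Given $a<b$, move $a$ and $b$ inward to the nearest grid points. This changes $f(b)-f(a)$ by at most $6\lambda_0$ and $\mathcal T_f$ by at most $8\Omega/m+6\lambda_0$. If $[a,b]$ contains no grid point, then $f$ is affine there. In both cases (2.4) follows, so $f$ oscillates by at most $4\varepsilon$.

Finally, let $I$ consist of the first $m$ elements of $X'$, and let $j,j'$ be the next two. By (2.6), the left side of (2.5), which equals $|m^{-1}\sum_{i\in I}c(I,i)-c(I,l)|$, is at most $4\varepsilon+2\lambda_0\le\kappa$. □

## 3. Algorithm and its convergence

The algorithm builds two successive lists of points. The first locates the value $Fu^*$ approximately, and the second finds a point with small gap.

*Algorithm 3.1.* Fix $\kappa\in(0,1)$, take $m,n$ from Lemma 2.9, and put $a=\psi^{-1}(2\kappa)$. Cover $[-\Omega,\Omega]$ by $\lceil2\Omega/\kappa\rceil$ closed intervals of length $\kappa$.

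The procedure $\operatorname{List}(C,x_0,s)$ takes a nonempty closed convex set $C\subset D$, a point $x_0\in D$ at which $F$ is known, and a rule $s$ selecting a point of each nonempty closed convex subset of $C$. Put $G=F-Fx_0$. Build a tree with $n$ levels whose root carries $C_1=C$. At a vertex whose branch carries $C_1\supset\dots\supset C_j$, proceed as follows.

* Put $x_j=s(C_j)$. For each $m$-element set $I\subset\{1,\dots,j\}$, evaluate $Fx_I$ and add $x_I$ to the list.
* If $j<n$, assign one of the covering intervals to each such $I$, in every possible way. For each assignment, form the set of $w\in C_j$ for which every $\langle Gx_I,\eta(w,x_0)\rangle$ lies in its assigned interval. The nonempty sets so obtained are the children.

*Step 1.* Choose $x_0\in D$ and evaluate $Fx_0$. Run $\operatorname{List}(D,x_0,s)$, where $s$ is given by Lemma 2.7 for the skew-symmetric bifunction
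$$\varphi_0(v,u)=\varphi(v,u)+\langle Fx_0,\eta(v,x_0)\rangle.$$

*Step 2.* For each point $u$ listed in Step 1, put $D_u=\{v\in D:E(v,Fu)\le a\}$. If $D_u$ is nonempty, run $\operatorname{List}(D_u,u,s)$.

*Step 3.* Return a listed point with the smallest gap.

**THEOREM 3.2.** *Let $\psi$ be a modulus satisfying (1.2). On every problem in $\mathcal P(\psi)$, Algorithm 3.1 returns a point $\bar u$ with*

$$\operatorname{gap}(\bar u)\le2a+\psi^{-1}(2\kappa+a),\qquad a=\psi^{-1}(2\kappa).\tag{3.1}$$

*Its number of evaluations is bounded in terms of $\psi$ and $\kappa$ alone. Consequently,*

(I) *$\mathcal N_\psi(\varepsilon)<\infty$ for every $\varepsilon>0$;*

(II) *for $1<q<3$ there is $C_q$ such that, for $0<\varepsilon<1$, $\mathcal N_q(\varepsilon)\le\exp_h(1)$ with $h=\lceil(2/\varepsilon)^{C_q}\rceil$.*

*Proof. A property of the lists.* Consider a call $\operatorname{List}(C,x_0,s)$ and a point $w\in C$. The children of each vertex cover its set, so some branch has $w\in C_l$ for all $l$. Apply Lemma 2.9 to the points $x_1,\dots,x_n$ of that branch. Since $j>\max I$, the values of $\langle Gx_I,\eta(\cdot,x_0)\rangle$ at $x_j$ and at $w$ differ by at most $\kappa$. Thus the listed point $x_I\in C$ satisfies

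$$\langle Fx_I-Fx_0,\eta(x_I,w)\rangle\le2\kappa.\tag{3.2}$$

Moreover, $x_I$ is an average of points $s(C_i)$ with $w\in C_i$.

*Accuracy.* Let $u^*$ be a solution. Apply this property in Step 1 with $w=u^*$, and call the resulting point $u$. The choice of $s$ and convexity give $\varphi_0(u,u^*)\le\varphi_0(u^*,u^*)$. Adding (3.2), we obtain
$$\langle Fu,\eta(u,u^*)\rangle+\varphi(u,u^*)-\varphi(u^*,u^*)\le2\kappa.$$
By (2.3), $\|Fu-Fu^*\|\le a$. Since $E(u^*,Fu^*)=0$, it follows that $u^*\in D_u$.

Now apply (3.2) to $\operatorname{List}(D_u,u,s)$ with $w=u^*$. We obtain a listed point $v\in D_u$ with $\langle Fv-Fu,\eta(v,u^*)\rangle\le2\kappa$. By (2.1), $\psi(\|Fv-Fu^*\|)\le2\kappa+a$. Therefore
$$\operatorname{gap}(v)\le E(v,Fu)+\|Fv-Fu\|\le2a+\psi^{-1}(2\kappa+a).$$

*Number of evaluations.* A vertex has at most $J=\lceil2\Omega/\kappa\rceil^{2^n}$ children. One call therefore uses at most $N_0=n2^nJ^n$ evaluations. Step 3 needs no further evaluation, so the total is at most $1+N_0+N_0^2$.

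The right side of (3.1) tends to zero with $\kappa$, which proves (I). For power moduli, $\kappa$ can be taken polynomially small in $\varepsilon$, and the bound on $n$ in Lemma 2.9 gives (II). □

For ordinary variational inequalities, Lemma 2.9 also gives an existence theorem without compactness.

**THEOREM 3.3.** *Let $\psi$ be a modulus satisfying (1.2), let $D$ be a nonempty bounded convex subset of any real Banach space, and let $F$ be $\psi$-cocoercive on $D$. Then*
$$\inf_{u\in D}\sup_{w\in D}\langle Fu,u-w\rangle=0.$$

*Proof.* After rescaling, assume that $D$ has diameter at most one. Suppose that the gap exceeds some $\varepsilon>0$ everywhere, and fix $x_0\in D$. Using Lemma 2.5, choose recursively a solution $x_j$ of the variational inequality on $\operatorname{co}\{x_0,x_i,w_i:1\le i<j\}$, and then $w_j\in D$ with $\langle Fx_j,x_j-w_j\rangle>\varepsilon$.

Fix $\kappa\in(0,1)$ and put $a=\psi^{-1}(2\kappa)$. Pass to a subsequence along which $\langle Fx_0,x_j\rangle$ varies by at most $\kappa$. Lemma 2.9 for $G=F-Fx_0$ gives $I,j,j'$ with $|\langle Fx_I,x_I-x_l\rangle|\le2\kappa$ for $l=j,j'$. Since $\langle Fx_l,x_I-x_l\rangle\ge0$, inequality (2.1) gives $\|Fx_I-Fx_l\|\le a$. Hence

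$$\varepsilon<\langle Fx_j,x_j-w_j\rangle\le\langle Fx_I,x_{j'}-w_j\rangle+4\kappa+a\le\langle Fx_{j'},x_{j'}-w_j\rangle+4\kappa+2a\le4\kappa+2a.$$

This is false for small $\kappa$. □

## 4. Sharpness of the threshold

Let $\Sigma_n=\{p\in\mathbb R_+^n:\sum p_t\le1\}$ and $\Delta_n=\{p\in\Sigma_n:\sum p_t=1\}$. For a set $v$ of indices, write $p(v)=\sum_{t\in v}p_t$. Expressions such as $p(>t)$ and $p(\ge t)$ have the corresponding meaning. Let $P$ be the piecewise linear function on $[0,n]$ with $P(t)=p_1+\dots+p_t$ at the integers.

For a pair $p,p'$, we always write
$$h=p-p',\qquad H=P-P',\qquad\delta=\max|H|,\qquad p^r=p'+rh.$$
For a mapping $M$, put $[M](p,p')=\langle Mp-Mp',p-p'\rangle$. If $M$ is smooth, this is the integral over $r\in[0,1]$ of $\langle DM(p^r)h,h\rangle$. We will use the coordinatewise inequality

$$p^r\ge|h|/3,\quad 1/3\le r\le2/3.\tag{4.1}$$

*Definition 4.1.* An *auxiliary operator* is a continuous monotone mapping $M$ from $\Sigma_n$ or $\Delta_n$ to $[-1,1]^n$. It has *type $(q,K)$*, where $K\ge1$, if $[M](p,p')\ge\delta^q/K$ for all $p,p'$. A mapping $M$ on $\Delta_n$ is *causal* if $(Mp)_j\le(Mp)_t$ whenever $j<t$ and $t$ is the last index with $p_t>0$.

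For $0<\sigma\le1$, put $\Phi(x)=x-\sigma(1-e^{-x/\sigma})$. For $x\ge0$ we have $0\le\Phi(x)\le x$, $0\le\Phi'(x)\le1$ and $\Phi''(x)=\sigma^{-1}e^{-x/\sigma}$.

**LEMMA 4.2.** *The formula*
$$(\Gamma_\sigma p)_t=-\int_{t-1}^t\Phi(1-P(\theta))\,d\theta$$
*defines a causal auxiliary operator on $\Delta_n$. If an integer $t$ satisfies $|H(t)|=\delta$ and $p(>t),p'(>t)\le3\sigma$, then*
$$[\Gamma_\sigma](p,p')\ge\frac{\delta^3}{1100\sigma}.$$
*In particular, $\Gamma_1$ has type $(3,1100)$ for every $n$.*

*Proof.* The coordinates lie in $[-1,0]$ and are nondecreasing in $t$. Since $H(0)=H(n)=0$, integration by parts gives
$$\langle D\Gamma_\sigma(p)h,h\rangle=\int_0^n\Phi'(1-P)H\,dH=\frac12\int_0^n\Phi''(1-P)H^2\,dP\ge0.$$
At $p^r$ with $1/3\le r\le2/3$, inequality (4.1) bounds this below by
$$\frac{e^{-3}}{6\sigma}\int_t^nH^2\,|dH|\ge\frac{e^{-3}\delta^3}{18\sigma}.$$
Integrate over $r$ and use $54e^3<1100$. □

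Inverting a causal operator produces hard variational inequalities.

**LEMMA 4.3.** *Suppose that $\Delta_n$ carries a causal auxiliary operator $M$ of type $(q,K)$, with $q\ge2$, and let $0<\rho\le1/2$. There are a simplex $D$ of diameter one in a finite-dimensional $\ell_1$ space and a finite family of solvable ordinary variational inequalities on $D$ such that*

$$\|Fx-Fx'\|\le1,\qquad\langle Fx-Fx',x-x'\rangle\ge\frac{\|Fx-Fx'\|^q}{64K\rho}.\tag{4.2}$$

*For each randomized method using fewer than $n$ evaluations, there is a member of the family on which the output has gap at least $\rho/4$ with probability at least $3/4$.*

*Proof. Construction.* Put $b=64n^2$. Index the coordinates of $\ell_1^{b^n}$ by the words of length $n$ over $b$ letters, and let $D=\{x\ge0:\sum x_i=1/2\}$. Fix a word $\xi$. Let $z_t(x)$ be twice the sum of the $x_i$ over the words $i$ that agree with $\xi$ in their first $t$ letters. Thus $0\le z_t\le1$ on $D$.

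Put $(\widetilde Mp)_t=((Mp)_t+t/n)/16$. The coordinates of $\widetilde Mp$ differ by at most $3/16$. By Lemma 2.5 and strict monotonicity, the variational inequality for $p\mapsto z(x)+\widetilde Mp$ on $\Delta_n$ has a unique solution $p(x)$. It is supported on indices minimizing $z_t(x)+(\widetilde Mp(x))_t$. Define

$$F_\xi x=-\rho\sum_tp_t(x)z_t.$$

Let $p=p(x)$ and $p'=p(x')$. Each coordinate of $F_\xi x$ is $-2\rho$ times a partial sum of $p$, so $\|F_\xi x-F_\xi x'\|_\infty\le2\rho\delta\le1$. Adding the inequalities that define $p$ and $p'$ gives
$$\langle F_\xi x-F_\xi x',x-x'\rangle=-\rho\langle z(x)-z(x'),p-p'\rangle\ge\frac{\rho\delta^q}{16K}.$$
Since $(2\rho)^q\le4\rho^2$, we obtain (4.2). The vertex $u_\xi=e_\xi/2$ is a solution, because $z_t(u_\xi)=1$ for all $t$.

*Information in one evaluation.* Suppose that $z_j(x)<1/(16n)$. If the last index $t$ in the support of $p=p(x)$ exceeded $j$, causality would give
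$$z_t(x)+(\widetilde Mp)_t\ge(\widetilde Mp)_j+\frac1{16n}>z_j(x)+(\widetilde Mp)_j.$$
This is impossible, so $p(x)$ is supported in $\{1,\dots,j\}$. Consequently $F_\xi x=F_\xi^{(j)}x$, where $F_\xi^{(j)}$ is defined by solving for $p$ on that face of $\Delta_n$. The mapping $F_\xi^{(j)}$ depends only on the first $j$ letters of $\xi$.

Choose $\xi$ uniformly at random. We may assume that the method makes exactly $n-1$ evaluations. Simulate it, answering its $j$th query $x_j$ by $F_\xi^{(j)}x_j$, and call its output $x_n$. The point $x_j$ depends only on the random choices of the method and the first $j-1$ letters. Thus $\mathbb E z_j(x_j)\le1/b$. By Markov's inequality, $z_j(x_j)<1/(16n)$ for all $j\le n$ with probability at least $1-16n^2/b=3/4$. On this event, the simulation agrees with the true run.

*The gap.* On the same event, let $w=(x_n+u_\xi)/2$. Then $z_n(w)\le17/32$, so $z_t(w)\le23/32$ on the support of $p(w)$. By monotonicity,
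$$\operatorname{gap}(x_n)\ge\langle F_\xi w,x_n-w\rangle=\langle F_\xi w,w-u_\xi\rangle=\rho\sum_tp_t(w)(1-z_t(w))\ge\rho/4.$$
For some fixed $\xi$, this event has probability at least $3/4$. □

**THEOREM 4.4.** *For a modulus $\psi$, the following statements are equivalent:*

(I) *$\limsup_{t\to0^+}\psi(t)/t^3=\infty$;*

(II) *$\mathcal N_\psi(\varepsilon)<\infty$ for every $\varepsilon>0$;*

(III) *every $\psi$-cocoercive ordinary variational inequality on a nonempty bounded closed convex subset of a real Banach space has points with arbitrarily small gap.*

*If (I) fails, there is $\varepsilon_0>0$ such that no randomized method with a fixed number of evaluations reaches gap $\varepsilon_0$ with probability $1/2$ on all ordinary variational inequalities in $\mathcal P(\psi)$ over finite-dimensional simplices.*

*Proof.* Theorems 3.2 and 3.3 show that (I) implies (II) and (III). Suppose that (I) fails. Then $\psi(t)\le Ct^3$ on $[0,1]$ for some $C\ge1$. Apply Lemma 4.3 to $\Gamma_1$, with $\rho=1/(70400C)$ and arbitrary $n$. The resulting problems belong to $\mathcal P(\psi)$. This proves the last assertion, with $\varepsilon_0=\rho/5$, and shows that (II) fails.

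To disprove (III), let $D=\{x\in\ell_1:x\ge0,\ \sum x_t=1/2\}$. With $p=2x$ and $0<\rho\le1$, put
$$(Fx)_t=\rho\int_{t-1}^t\bigl(1-e^{P(\theta)-1}\bigr)\,d\theta.$$
For $\sigma=1$, the integrand is $(1-P)-\Phi(1-P)$. The term $1-P$ contributes nothing to $\langle Fx-Fx',x-x'\rangle$, since $\int H\,dH=0$. Lemma 4.2 therefore gives
$$\langle Fx-Fx',x-x'\rangle\ge\rho\delta^3/2200,\qquad\|Fx-Fx'\|_\infty\le\rho\delta,$$
first for finitely supported vectors and then by continuity. Thus $F$ is $\psi$-cocoercive for small $\rho$. However, $(Fx)_t\to0$ as $t\to\infty$, whereas
$$\langle Fx,x\rangle=\frac\rho2\int_0^1(1-e^{s-1})\,ds=\frac\rho{2e}.$$
The gap is therefore at least $\rho/(2e)$ everywhere. □

All the problems in Lemma 4.3 can be placed in the single reflexive space $(\bigoplus_k\ell_1^k)_{\ell_2}$. Hence restricting (II) to reflexive spaces does not change the threshold.

## 5. Lower estimates near the threshold

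We now construct auxiliary operators with exponent below $3$ whose constants grow very slowly with the dimension. The main step passes from dimension $d$ to dimension $2^d-1$. Throughout this section, $C$ and $c$ denote positive absolute constants.

The first lemma applies a monotone mapping to a selected part of a vector while preserving monotonicity.

**LEMMA 5.1.** *Let $Y$ be a finite-dimensional compact convex set. Let $A,L$ be linear mappings into $\mathbb R^k$, and let $\pi(y)=Ay+\pi_0$ with $\pi_0\in\mathbb R^k$. Suppose that*
$$Ly\ge0,\qquad\sum_{i:\,\pi_i(y)>0}(Ly)_i\le1,\quad\forall y\in Y.$$
*Let $S:\Sigma_k\to[0,2]^k$ be continuous and monotone. There are continuous mappings $z:Y\to\Sigma_k$ and $\mu:Y\to\mathbb R^k$ such that*

(i) *$0\le z\le Ly$ and $0\le\mu\le\pi_+$;*

(ii) *$z_i=0$ when $\pi_i\le0$, and $z_i=(Ly)_i$ when $\pi_i\ge4$;*

(iii) *$My=A^{\mathsf T}z(y)-L^{\mathsf T}\mu(y)$ satisfies $[M](y,y')\ge[S](z(y),z(y'))$.*

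*Proof.* Put $\widetilde Sz=Sz+z\in[0,3]^k$. By Lemma 2.5, solve the variational inequality for $\widetilde S-\pi(y)$ on the box
$$\{z:0\le z\le Ly,\ z_i=0\text{ if }\pi_i(y)\le0\}\subset\Sigma_k.$$
Put $\mu=(\pi-\widetilde Sz)_+$ and $\nu=(\widetilde Sz-\pi)_+$. Then (i) and (ii) hold, and

$$z\in\Sigma_k,\qquad z\le Ly,\qquad\langle\nu,z\rangle=\langle\mu,Ly-z\rangle=0.\tag{5.1}$$

Consider two pairs $(y,z)$ and $(y',z')$ satisfying (5.1). Since $\pi=\widetilde Sz+\mu-\nu$,

$$\begin{aligned}[M](y,y')&=\langle z-z',\pi-\pi'\rangle-\langle\mu-\mu',Ly-Ly'\rangle\\&=[\widetilde S](z,z')-\langle\nu-\nu',z-z'\rangle-\langle\mu-\mu',(Ly-z)-(Ly'-z')\rangle\\&\ge[S](z,z')+\|z-z'\|_2^2.\end{aligned}$$

This proves (iii). Taking $y=y'$ shows that (5.1) determines $z$ uniquely. The conditions (5.1) are closed and $\Sigma_k$ is compact, so $z$ is continuous, and so is $\mu$. □

**LEMMA 5.2.** *Let $S$ be an auxiliary operator on $\Sigma_n$, let $0\le\gamma\le1$, and let $0<s\le1$. There are a causal auxiliary operator $M$ on $\Delta_n$ and a mapping $y:\Delta_n\to\Sigma_n$ such that*
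$$[M](p,p')\ge\frac s8[S](y(p),y(p')).$$
*Moreover, $0\le y\le p$, with $y_t=0$ when $p(\ge t)\le\gamma$ and $y_t=p_t$ when $p(\ge t)\ge\gamma+s$.*

*Proof.* Apply Lemma 5.1 to $S+\mathbf1$, with $L$ the identity and $\pi_t(p)=4(p(\ge t)-\gamma)/s$. Write $y$ for $z$. The resulting mapping has coordinates
$$(M_0p)_t=\frac4s\,y(\le t)-\mu_t\in[-4/s,4/s].$$
If $t$ is the last index in the support of $p$ and $j<t$, then $(M_0p)_t-(M_0p)_j\ge-\mu_t\ge-4p_t/s$. The skew linear mapping $(Vp)_t=p(<t)-p(>t)$ satisfies $(Vp)_t-(Vp)_j\ge p_t$. Thus $M=sM_0/8+V/2$ has the required properties. □

In the next two lemmas, $n=2^d$. Identify the index $t$ with the interval $(t-1,t]$. The dyadic intervals $v=(a_v,b_v]\subset(0,n]$ are the *nodes* of a binary tree of depth $d$. We write $p(<v)$ and $p(>v)$ for the masses to the left and right of $v$. Given $p,p'\in\Delta_n$ and $0<\sigma\le1/2$, call $v$ *heavy* if $p^r(v)\ge\sigma$ for some $r\in[0,1]$. Put

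$$\delta_\sigma=\max\{|H(a_v)|,|H(b_v)|:v\text{ is heavy}\}.$$

An operator in dimension $d$ is enough to detect $\delta_\sigma$.

**LEMMA 5.3.** *If $\Sigma_d$ carries an auxiliary operator $S$ of type $(q,K)$, then for each $0<\sigma\le1/2$ there is an auxiliary operator $M$ on $\Delta_n$ such that*
$$[M](p,p')\ge c\sigma^4\delta_\sigma^q/K\quad\text{whenever }\delta\le\sigma/8.$$

*Proof. Selecting one branch.* Put $s=\sigma/8$. Use Lemma 5.1 on $Y=\Sigma_n$, with one index for each node $R$ that is a right child. Let $(Ly)_R$ be the mass of the left sibling of $R$, and put
$$\pi_R(y)=\frac4s\Bigl(y(R)-s-\frac{y(>R)}s\Bigr).$$
If $\pi_R>0$, then $y(R)>s>y(>R)$. No two such nodes can be disjoint, so they lie on one branch. Their left siblings are pairwise disjoint, and the hypothesis of Lemma 5.1 holds.

Let $(Jz)_l$ be the sum of the $z_R$ over right children of depth $l$, for $1\le l\le d$. Apply Lemma 5.1 to $z\mapsto J^{\mathsf T}(S(Jz)+\mathbf1)$, and call the resulting mapping $M_0$. The entries of $A$ have absolute value at most $4/s^2$. Each leaf belongs to the left sibling of at most one $R$ with $\mu_R>0$, and $\mu_R\le4/s$. Hence $S_0=s^2M_0/8$ is an auxiliary operator on $\Sigma_n$.

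Suppose that a node $v$ satisfies

$$y(v)\ge2s,\qquad y(>v)=0.\tag{5.2}$$

Every right child containing $v$ then has $\pi_R\ge4$, and every right child disjoint from $v$ has $\pi_R<0$. The left siblings of the right children containing $v$ partition the leaves to the left of $v$. Therefore
$$\sum_{l\le\operatorname{depth}(v)}(Jz)_l=y(<v).$$
If $y$ and $y'$ both satisfy (5.2) for the same node $v$, it follows that

$$[S_0](y,y')\ge\frac{s^2}{8K}|y(<v)-y'(<v)|^q.\tag{5.3}$$

*Truncating inside a heavy node.* Apply Lemma 5.2 to $S_0$ for each $\gamma\in s\mathbb Z\cap[0,1]$, and average the resulting operators. There are at most $2/s$ of them.

Suppose that $\delta\le s$ and $p^r(v)\ge8s$. Put $\beta=p^r(>v)$, and choose a grid point $\gamma\in[\beta+s,\beta+2s)$. Both $p$ and $p'$ have mass at most $\gamma$ to the right of $v$. Both have mass at least $\beta+7s$ in $v$ and to its right together. For this $\gamma$, the vector $y(p)$ therefore agrees with $p$ to the left of $v$ and vanishes to the right of $v$.

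The leaves $t$ with $p(\ge t)<\gamma+s$ have total mass less than $\gamma+s$. Thus $y(p)$ gives $v$ a mass of at least $\beta+7s-(\gamma+s)\ge2s$. The same statements hold for $p'$. By (5.3), the averaged operator $M_1$ satisfies
$$[M_1](p,p')\ge\frac{s^4}{128K}|H(a_v)|^q.$$
Reversing the order of the coordinates gives an operator with the same estimate at $b_v$. The average of these two operators proves the lemma. □

If $\delta_\sigma$ is much smaller than $\delta$, an explicit operator improves the cubic estimate by a factor of order $1/\sigma$.

**LEMMA 5.4.** *For each $0<\sigma\le1/2$, there is an auxiliary operator $M$ on $\Delta_n$ such that*
$$[M](p,p')\ge c\delta^3/\sigma\quad\text{whenever }\delta_\sigma\le\delta/4.$$

*Proof. Construction.* For a node $v$ other than the root, let $\hat v$ be its parent and $v'$ its sibling. Let $o_v$ be the endpoint shared by $v$ and $\hat v$. For any node $v$ and $\theta\in v$, put
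$$m_v=\frac{p(v)}\sigma,\qquad x_v(\theta)=\frac{P(\theta)-P(a_v)}\sigma,\qquad g_v(\theta)=e^{-m_v-x_v(\theta)}.$$
Then $g_{\hat v}=e^{-m_{v'}}g_v$ on a left child $v$, and $g_{\hat v}=e^{-2m_{v'}}g_v$ on a right child. Define

$$\begin{aligned}(Up)_t&=\int_{t-1}^t\Lambda(\theta)\,d\theta,\qquad\Lambda(\theta)=\sigma\sum_{\text{left children }v\ni\theta}\bigl(g_{\hat v}(\theta)-g_v(\theta)\bigr),\\Wp&=\sum_{v\ne\text{root}}\bigl(p(v')\Phi'(p(v))\mathbf1_v-\Phi(p(v))\mathbf1_{v'}\bigr).\end{aligned}$$

The differences $g_v-g_{\hat v}$ are nonnegative and telescope along a branch, so $-\sigma\le\Lambda\le0$. The siblings of the nodes on a branch are disjoint, so $\|Wp\|_\infty\le1$. We take $M=(U+W)/2$.

*The derivative.* Direct differentiation gives

$$\langle DW(p)h,h\rangle=\sum_{v\ne\text{root}}m_{v'}e^{-m_v}h(v)^2.\tag{5.4}$$

Put $u_v=H-H(a_v)$ and $w_v=H(b_v)-H$, and let a dot denote the derivative in the direction $h$. Then $\sigma\dot g_v=-(2u_v+w_v)g_v$. For a left child, $u_{\hat v}=u_v$, and so
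$$\sigma(\dot g_{\hat v}-\dot g_v)=2u_v(g_v-g_{\hat v})+(g_vw_v-g_{\hat v}w_{\hat v}).$$
The last bracket telescopes when summed over all nonroot nodes containing $\theta$. For a right child it equals $w_v(g_v-g_{\hat v})$. Hence

$$\dot\Lambda=\sum_{\text{left }v\ni\theta}2u_v(g_v-g_{\hat v})-\sum_{\text{right }v\ni\theta}w_v(g_v-g_{\hat v})+g_{\rm leaf}w_{\rm leaf}+g_{\rm root}H.\tag{5.5}$$

We have $\langle DU(p)h,h\rangle=\int\dot\Lambda\,dH$. On the leaf $t$, $w_{\rm leaf}\,dH=(t-\theta)h_t^2\,d\theta\ge0$. Also,
$$\int g_{\rm root}H\,dH=-\frac12\int H^2\,dg_{\rm root}\ge0.$$
Thus the last two terms of (5.5) contribute nonnegatively. For the other terms, integration by parts gives

$$\begin{aligned}\int_v2u_ve^{-x_v}\,dH&=e^{-m_v}h(v)^2+\frac1\sigma\int_vu_v^2e^{-x_v}\,dP,\\-\int_vw_ve^{-x_v}\,dH&=-\frac12h(v)^2+\frac1{2\sigma}\int_vw_v^2e^{-x_v}\,dP.\end{aligned}$$

These expressions enter with the factors $e^{-m_v}(1-e^{-m_{v'}})$ and $e^{-m_v}(1-e^{-2m_{v'}})$, respectively. The negative terms are absorbed by (5.4), because $(1-e^{-2m_{v'}})/2\le m_{v'}$. Using $e^{-x_v}\ge e^{-m_v}$ and $1-e^{-x}\ge(1-e^{-2x})/2$, we conclude that

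$$\langle DM(p)h,h\rangle\ge\frac1{4\sigma}\sum_{v\ne\text{root}}\bigl(e^{-2m_v}-e^{-2m_{\hat v}}\bigr)\int_v\bigl(H-H(o_v)\bigr)^2\,dP.\tag{5.6}$$

This holds at every point of $\Delta_n$ and for every $h$ with coordinate sum zero. In particular, $M$ is monotone.

*The lower estimate.* Assume that $\delta>0$ and $\delta_\sigma\le\delta/4$. Apply (5.6) at $p^r$, with $1/3\le r\le2/3$. Let $|H(\theta)|\ge\delta/2$. The leaf containing $\theta$ is not heavy, since $H$ is affine on it.

Consider the nodes $v\ni\theta$ with $p^r(\hat v)\ge\sigma$. For each of them, $o_v$ is an endpoint of a heavy node, so $|H(\theta)-H(o_v)|\ge\delta/4$. The smallest of these nodes has $p^r(v)<\sigma$. Their weights in (5.6) therefore telescope to at least
$$e^{-2}-e^{-2/\sigma}\ge e^{-2}-e^{-4}>1/9.$$
The variation of $H$ on $\{|H|\ge\delta/2\}$ is at least $\delta$. By (4.1), this set has mass at least $\delta/3$ under $p^r$. The right side of (5.6) is thus at least $\delta^3/(1728\sigma)$. Integration over $r$ completes the proof. □

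It remains to combine the scales $\sigma$.

**LEMMA 5.5.** *Let $2\le q<3$, $K\ge1$ and $q'=3-(3-q)/10$. Suppose that for each $\sigma=2^{-j}$, $j\ge1$, there is an auxiliary operator $M_\sigma$ on $\Delta_n$ with*
$$[M_\sigma](p,p')\ge K^{-1}\min\{\delta^3/\sigma,\ \sigma^4\delta^q\}\quad\text{whenever }\delta\le\sigma/8.$$
*Then $\Delta_n$ carries an auxiliary operator of type $(q',CK)$, which is causal if every $M_\sigma$ is causal.*

*Proof.* Put $M=\frac13\sum_\sigma\sigma^{1/2}M_\sigma$. The series converges uniformly and its coefficients have sum less than one. Thus $M$ is an auxiliary operator, and causality is preserved.

Let $\alpha=(3-q)/5\le1/5$. For $0<\delta\le1/100$, choose $\sigma$ with $\delta^\alpha/4<\sigma\le\delta^\alpha/2$. Then $\delta\le\sigma/8$. Since $3-\alpha/2=q+9\alpha/2=q'$, this one term gives $[M](p,p')\ge c\delta^{q'}/K$. For larger $\delta$, monotonicity gives $[M](p,p')\ge[M](p'+h/100,p')$, and the preceding estimate applies. □

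**PROPOSITION 5.6.** *Suppose that $\Sigma_d$ carries an auxiliary operator $S$ of type $(q,K)$, with $2\le q<3$, and put $q'=3-(3-q)/10$. Then*

(i) *$\Sigma_{2^d-1}$ carries an auxiliary operator of type $(q',CK)$;*

(ii) *$\Delta_d$ carries a causal auxiliary operator of type $(q',CK)$.*

*Proof.* (i) Let $M_\sigma$ be the average of the operators in Lemmas 5.3 and 5.4. Use Lemma 5.3 when $\delta_\sigma>\delta/4$, and Lemma 5.4 otherwise. The hypothesis of Lemma 5.5 then holds with $CK$ in place of $K$. We obtain an operator $M$ of type $(q',CK)$ on $\Delta_n$, where $n=2^d$. Identify $\Sigma_{n-1}$ with $\Delta_n$ by adding a last coordinate. The operator with coordinates $((Mp)_t-(Mp)_n)/2$, $t<n$, has the required type.

(ii) Apply Lemma 5.2 to $S$ with $\gamma=0$ and $s=\sigma$. Let $M_\sigma$ be the average of the resulting operator and $\Gamma_\sigma$. It is causal. Suppose that $\delta\le\sigma/8$, and choose an integer $t$ with $|H(t)|=\delta$.

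If $p(>t)\le2\sigma$, Lemma 4.2 gives $[M_\sigma](p,p')\ge c\delta^3/\sigma$. Otherwise, both $p(>t)$ and $p'(>t)$ are at least $\sigma$. The truncation then preserves the first $t$ coordinates of both vectors, so $[M_\sigma](p,p')\ge c\sigma\delta^q/K$. Lemma 5.5 applies. □

**THEOREM 5.7.** *There is an absolute constant $C_0>1$ such that, for every integer $k\ge1$,*

$$\mathcal N_q(\varepsilon)\ge\exp_k\bigl(C_0^{-k}/\varepsilon\bigr)\quad\text{whenever}\quad3-10^{-k-1}\le q<3,\quad0<\varepsilon\le C_0^{-k}.\tag{5.7}$$

*The bound holds already for ordinary variational inequalities on finite-dimensional simplices, and for randomized methods with success probability $1/2$.*

*Proof.* Let $d_0=\lceil C_0^{-k}/\varepsilon\rceil+1\le3C_0^{-k}/\varepsilon$ and $d_{j+1}=2^{d_j}-1$. Since $d_0\ge2$, we have $d_k-1\ge\exp_k(d_0-1)$.

By the Cauchy–Schwarz inequality, the identity on $\Sigma_{d_0}$ has type $(2,d_0)$. Apply Proposition 5.6(i) $k$ times, and then Proposition 5.6(ii) once. We obtain a causal auxiliary operator on $\Delta_{d_k}$ of type
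$$(3-10^{-k-1},K),\qquad K=C^{k+1}d_0,$$
where $C\ge1$ is the constant in that proposition.

Use Lemma 4.3 with $\rho=1/(64K)$. Because $\|Fx-Fx'\|\le1$, the resulting mappings are $t^q$-cocoercive for every $q\ge3-10^{-k-1}$. A method using at most $d_k-1$ evaluations leaves, on some instance and with probability at least $3/4$, a gap of at least
$$\frac1{256K}\ge\frac{C_0^k\varepsilon}{768C^{k+1}}.$$
With $C_0=1000C^2$, this exceeds $\varepsilon$. □

*Remark 5.8.* Theorem 5.7 shows that no fixed number of exponentials can replace the tower in Theorem 3.2(II) for all $q<3$. It does not decide whether $\mathcal N_q$ is nonelementary for some single $q<3$. We also make no claim that the upper bound is optimal for any particular exponent, including $q=2$.
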